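# Exact robustness guarantees for randomized smoothing with generalized Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayes [7] used generalized Gaussian noise of shape $s=p$ to certify a classifier against $\ell_p$ perturbations for integer $p$, and showed that this certificate vanishes as $p$ grows. We determine what such noise can really certify. Our main result is that the optimal guarantee against a perturbation $v$ is monotone under majorization of $(|v_i|^q)_i$, where $q$ is the exponent conjugate to $s$. For every real $1<p<\infty$, noise of the conjugate shape therefore has an exact $\ell_p$ certificate in every dimension. We also find the exact radius for every shape $1<s<\infty$, including $s=p$, when $p>2$ and the dimension is large enough. Finally, for two-class certificates, one Rényi divergence is tight within a factor of 28 for every log-concave noise and every norm. This gives the generalized Gaussian radius, up to universal constants, for all shapes $s\ge1$, all $\ell_p$ norms, all dimensions and all confidence levels.

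## 1. Introduction

An imperceptible change to an image can alter the label that a classifier assigns to it. A certified defense proves that no change smaller than some radius, usually measured in an $\ell_p$ norm, has this effect. Randomized smoothing [4, 10, 12] obtains such a proof by returning the label that is most probable when noise is added to the input. The radius is computed from a lower bound $p_1$ on the probability of that label and an upper bound $p_2$ on the probability of each other label.

Hayes [7] asked how the radius depends on the divergence used in the analysis and on the smoothing measure. He combined the KL divergence with generalized Gaussian noise to obtain a certificate for each integer $p$, which tends to zero as $p\to\infty$. That certificate is only a lower bound on the best radius. The difficulty in finding the best radius is that, for non-Gaussian noise, the optimal guarantee depends on the direction of the perturbation.

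In this work we identify the worst direction. When the shape is conjugate to $p$, it is a coordinate axis for $p\le2$ and the main diagonal for $p\ge2$ (Theorem 2.1 and Corollary 2.2). For $p>2$ the diagonal is also the worst direction for the noise used in [7], once the dimension is large enough (Theorem 2.3). We then find a divergence that loses only a constant factor (Theorem 2.4) and use it to treat all remaining parameters (Theorem 2.5). At fixed confidence, the scheme of [7] with $p\ge2$ and noise scale $\sigma$ has optimal radius of order
$$\frac{\sigma\, d^{1/p}}{\sqrt{d\min(p,d)}}$$
in dimension $d$.

## 2. Certified defenses

We first review what is known and fix notation, and then state our results. Proofs are in the appendices.

### 2.1. Background on tight certificates

Lecuyer et al. [10] derived smoothing certificates from differential privacy, and Li et al. [12] from Rényi divergences of order above one. Cohen et al. [4] used the Neyman–Pearson lemma to solve the Gaussian case exactly. Tight $\ell_1$ radii are known for uniform noise [11], Laplace noise [17], and all i.i.d. symmetric log-concave noise [19]. Dvijotham et al. [6] and Zhang et al. [20] gave dual formulations for general noise. For generalized Gaussian noise, the worst perturbation in a box is a corner [21]. We know of no exact radius for a shape $1<s<\infty$, $s\ne2$, in a norm with $1<p<\infty$.

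Blum et al. [3], Kumar et al. [8] and Yang et al. [19] established the $d^{1/p-1/2}$ barrier for $p>2$. The closest of these to our work is [8], which bounds the generalized Gaussian radius from above.

The worst direction also matters in differential privacy. Vinterbo [18] proposed that a coordinate axis is always worst when $p=s$, and later withdrew the claim. Rinberg et al. [15] state such a reduction for $p=s\le2$; we do not use it. In convex geometry, Barthe and Naor [2] proved a majorization result for hyperplane projections of $\ell_s$ balls with $s\ge2$. It concerns infinitesimal shifts and squared coordinates, whereas ours concerns finite shifts and conjugate powers. Avital et al. [1] characterize total variation between product measures up to constants, which is related to the regime $p_1\approx1/2$ of Theorem 2.5.

### 2.2. Optimal certification via randomized smoothing

**Problem statement.** Let the noise have density $\varphi$ on $\mathbb R^d$, and fix $0<p_2<p_1$ with $p_1+p_2\le1$. Consider all base classifiers, possibly randomized and with any finite number of labels, for which one label has probability at least $p_1$ under noise at $x$ and every other label has probability at most $p_2$. A perturbation $v$ is *certified* if, for all these classifiers, that label is strictly the most probable at $x+v$. Write $\mathcal C$ for the set of certified perturbations. We seek
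$$R_p=\inf\{\|v\|_p: v\notin\mathcal C\},$$
the largest radius that any method can certify from $p_1$ and $p_2$.

Put $\varphi_v(z)=\varphi(z-v)$ and
$$M_\gamma(v)=\int\min(\varphi_v,\gamma\varphi),\qquad T_v(y)=\inf\Big\{\int g\varphi_v:\ 0\le g\le1,\ \int g\varphi=y\Big\}.$$
Up to a reflection, $T_v$ is the trade-off function of [5]. The Neyman–Pearson lemma gives two standard facts [4, 6, 20]:
$$T_v(y)=\sup_{\gamma>0}\big(M_\gamma(v)-\gamma(1-y)\big),\tag{1}$$
$$v\in\mathcal C\iff T_v(p_1)+T_v(1-p_2)>1.\tag{2}$$
The classifier that shows necessity in (2) gives the top label to the mass $p_1$ on which $\varphi_v/\varphi$ is smallest. It gives a second label to the mass $p_2$ on which this ratio is largest.

Prékopa's theorem [14] states that marginals of log-concave functions are log-concave. Hence, if $\varphi$ is log-concave,
$$(y,v)\mapsto M_{e^y}(v)\ \text{ is log-concave.}\tag{3}$$

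The noise $\mathcal{GN}(0,\sigma,s)$ has independent coordinates $\sigma X_i$, where $X_i$ has distribution function $F_s$ and density
$$\phi_s(x)=c_se^{-|x|^s},\qquad c_s=\frac1{2\Gamma(1+1/s)}\in[0.5,\,0.57]\quad(s\ge1).$$
The shape $s=\infty$ means that $X_i$ is uniform on $[-1,1]$. For this noise $M_\gamma$ is even in each coordinate. By (1) and (3), both $M_\gamma(v)$ and $T_v$ are therefore nonincreasing in each $|v_i|$.

### 2.3. Exact guarantees beyond $\ell_2$ perturbations

A nonnegative vector *majorizes* another if they have the same sum and, for each $k$, its $k$ largest entries have at least as large a sum.

**Theorem 2.1.** *Let $1<s<\infty$ and $q=s/(s-1)$. Let $\varphi(z)$ be any density that is a nonincreasing function of $\|z\|_s$. Suppose $(|v_i|^q)_i$ majorizes $(|w_i|^q)_i$. Then $T_v\le T_w$ if $s\ge2$, and $T_v\ge T_w$ if $s\le2$.*

*Proof.* See Appendix A.

For $s=2$ this is the rotation invariance used in [4]. For other shapes it reduces certification to a single perturbation. To describe the diagonal one, let $G_a$ be the distribution function of the i.i.d. sum $\sum_{i=1}^d(|X_i+a|^s-|X_i|^s)$, and define
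$$a^*=\inf\Big\{a>0:\ G_a\big(-G_a^{-1}(1-p_1)\big)+G_a\big(-G_a^{-1}(p_2)\big)\le1\Big\}.$$

**Corollary 2.2.** *For the noise $\mathcal{GN}(0,\sigma,s)$ with $1<s<\infty$, the following hold in every dimension.*

1. *If $s\ge2$ and $1\le p\le q$, then*
$$R_p=\frac\sigma2\big(F_s^{-1}(p_1)-F_s^{-1}(p_2)\big).\tag{4}$$
2. *If $s\le2$ and $q\le p\le\infty$, then*
$$R_p=\sigma d^{1/p}a^*.\tag{5}$$

*Proof.* See Appendix A.

Taking $s=p/(p-1)$ gives an exact certificate for every real $1<p<\infty$. The next result covers the choice $s=p\ge3$ made in [7].

**Theorem 2.3.** *Fix $1<s<\infty$, $2<p<\infty$, $p_1$ and $p_2$. There is a $d_0$ such that the noise $\mathcal{GN}(0,\sigma,s)$ satisfies $R_p=\sigma d^{1/p}a^*$ for every $d\ge d_0$.*

*Proof.* See Appendix B.

### 2.4. Guarantees for every norm from a single divergence

In this subsection we take $p_2=1-p_1$, as in the certification procedures of [4, 7]. Set
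$$\tau=\log\frac1{2(1-p_1)},\qquad t=\max(2,\tau),\qquad\kappa=\frac\tau t,$$
$$h(v)=-\log\int\varphi_v^{1-1/t}\varphi^{1/t},\qquad K=\{v:h(v)\le1\}.$$
Thus $K$ is the set on which the Rényi divergence of order $1-1/t$ of $\varphi_v$ from $\varphi$ is at most $t$.

**Theorem 2.4.** *For every log-concave density $\varphi$ and every $p_1\in(1/2,1)$, the set $\mathcal C$ is convex and*
$$\frac\kappa7K\subseteq\mathcal C\subseteq4\kappa K.$$
*In particular, the certificate $\frac\kappa7K$ is optimal within a factor of 28 in every norm.*

*Proof.* See Appendix C.

An order below one is needed here. For uniform noise on a cube, the KL divergence and all Rényi divergences of higher order are infinite at every $v\ne0$.

For product noise, $h$ is a sum of one-dimensional terms. Estimating them gives the following law.

**Theorem 2.5.** *For the noise $\mathcal{GN}(0,\sigma,s)$, all $s,p\in[1,\infty]$, all $d\ge1$ and all $p_1\in(1/2,1)$,*
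$$R_p\asymp\sigma\kappa\min_{k\in\{1,\dots,d\}}k^{1/p}\,b(k),\qquad b(k)=\frac1k+\Big(1+\sqrt{\frac{st}k}\Big)^{2/s}-1.\tag{6}$$
*The implied constants are universal, and $b(k)=1/k$ when $s=\infty$.*

*Proof.* See Appendix D.

The index $k$ is the number of coordinates over which the adversary spreads the perturbation.

## 3. Discussion

We keep $p_2=1-p_1$ throughout this section.

### 3.1. Trade-offs between shape and norm

Fix $p_1$ and let $m=\min(s,d)$. As checked at the end of Appendix D, (6) becomes
$$R_p\asymp\begin{cases}\sigma\,m^{1/p-1},&1\le p\le2,\\ \sigma\,d^{1/p-1/2}\,m^{-1/2},&2\le p\le\infty,\end{cases}\tag{7}$$
with constants depending only on $p_1$. When $1<p<2$ and $1\ll s\ll d$, the minimum in (6) occurs at $k$ of order $s$. In that range neither an axis nor the diagonal is the worst direction, even up to a constant.

### 3.2. Comparison to related work

Let $\sigma_0=\sigma\sqrt{\Gamma(3/s)/\Gamma(1/s)}\asymp\sigma$ be the standard deviation of the noise. For $1-p_1>e^{-d/4}$, Kumar et al. [8] prove
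$$R_p\le4\sigma_0\,d^{1/p-1/2}\sqrt{\log\tfrac1{1-p_1}}.$$
For fixed $p_1$ and $p\ge2$, equation (7) lowers this by a factor of order $\sqrt{\min(s,d)}$ and matches it with a certificate.

For $1<p<2$, the natural competitor to (4) is the Gaussian radius $\sigma_0\Phi^{-1}(p_1)$ of [4]. Take $s=p/(p-1)$, and compare at equal variance and equal $p_1$. Since $F_s'(0)=c_s$, the ratio of (4) to the Gaussian radius tends, as $p_1\to1/2$, to
$$\Big(\frac6\pi\cdot\frac{\Gamma(1+1/s)^3}{\Gamma(1+3/s)}\Big)^{1/2}.$$
This equals 1 at $s=2$, and it increases with $s$ because $\Gamma'/\Gamma$ is increasing. It is about 1.17 for $p=3/2$ and 1.24 for $p=4/3$. The conjugate shape therefore certifies strictly more than Gaussian noise at small margins. Gaussian noise is better as $p_1\to1$.

### 3.3. Guarantees as $p\to\infty$

For $s=p\ge2$, the quantity $k^{1/p}b(k)$ is nonincreasing in $k$, by concavity of $y\mapsto y^{2/p}$. The optimal radius of the scheme in [7] is therefore
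$$R_p\asymp\sigma\kappa\Big(d^{1/p-1}+\big(\sqrt d+\sqrt{pt}\big)^{2/p}-d^{1/p}\Big).$$
For fixed $p_1$, it has order $\sigma/d$ for all $p\ge d$. So the vanishing found in [7] at fixed $d$ comes from the KL bound.

We can also measure the loss at finite $p$. For fixed $p_1$, the lowest-order term in the polynomial condition of [7] limits its $\ell_p$ radius to $O(\sigma d^{1/p-1})$ for odd $p$, and to $O(\sigma d^{1/p-1/2}p^{-1/2})$ for even $p$. Our certificate is larger by a factor of order at least $\sqrt{d/p}$ for odd $3\le p\le d$, and at least $\sqrt{p/d}$ for even $p\ge d$.

### 3.4. How tight is the range of norms?

The exponent $q$ in Corollary 2.2 is the exact threshold.

**Proposition 3.1.** *Let $1<s<\infty$. If $p>q$ and $d\ge2$, then (4) fails for all $p_1$ close enough to $1/2$. If $p<q$ and $d=2$, then (5) fails for all $p_1$ close enough to $1/2$.*

*Proof.* See Appendix A.

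## 4. Conclusion

The norm in which generalized Gaussian noise can be analyzed exactly, in every dimension, is the one conjugate to its shape. For $p>2$ the diagonal is the worst perturbation for every shape $1<s<\infty$ in high enough dimension. For two-class certificates, one Rényi divergence determines all remaining radii up to constants.

Our proof gives no explicit value of $d_0$, and we do not find the exact radius for the remaining parameters. All optimality statements concern certificates that use only $p_1$ and $p_2$.

## A. Intersections of $\ell_s$ balls and the proof of Theorem 2.1

By scaling, we take $\sigma=1$ in all appendices. For $1<s<\infty$ and $l>0$, define
$$g_l(y)=|y+l/2|^s-|y-l/2|^s,\qquad\text{so that}\qquad g_l'(y)=s(s-1)\int_{y-l/2}^{y+l/2}|z|^{s-2}\,dz.\tag{8}$$
The function $g_l$ is an odd, increasing $C^1$ diffeomorphism of $\mathbb R$, and $g_l(y)=l^sg_1(y/l)$. Its derivative is nondecreasing in $|y|$ if $s\ge2$, and nonincreasing in $|y|$ if $s\le2$.

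**Lemma A.1.** *For $\rho_1,\rho_2>0$ and $v\in\mathbb R^2$, let $A(v)$ be the area of*
$$\{x\in\mathbb R^2:\ \|x\|_s\le\rho_1,\ \|x+v\|_s\le\rho_2\}.$$
*Along any curve $v_1^q+v_2^q=\mathrm{const}$ with $v_1\ge v_2\ge0$, the area is nonincreasing in $v_1$ if $s\ge2$, and nondecreasing in $v_1$ if $s\le2$.*

*Proof.* The function $A$ is Lipschitz, log-concave by Prékopa's theorem, and invariant under sign changes and under exchange of the coordinates. It suffices to find the sign of its derivative along the curve, wherever that derivative exists and $v_1>v_2>0$.

If $\|v\|_s\ge\rho_1+\rho_2$, then $A$ is at its global minimum. If $\|v\|_s\le|\rho_1-\rho_2|$, then it is at its global maximum. In both cases the derivative is zero. So assume $|\rho_1-\rho_2|<\|v\|_s<\rho_1+\rho_2$.

*Step 1: the boundaries cross exactly twice.* Of the two points $\pm\rho_1v/\|v\|_s$, one is strictly inside the second disc and one is strictly outside. The boundaries therefore have at least two common points, and none of these lies on the line $\mathbb Rv$.

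Let $N(x)=\|x\|_s^s$. The map $\nabla N$ is an odd homogeneous bijection, so $\nabla N(x)$ and $\nabla N(x+v)$ are linearly dependent only when $x\in\mathbb Rv$. Hence every crossing is transversal.

All crossings lie on the set $\Sigma$ defined by
$$N(x+v)-N(x)=g_{v_1}(x_1+v_1/2)+g_{v_2}(x_2+v_2/2)=\rho_2^s-\rho_1^s.$$
This is the graph of a strictly decreasing $C^1$ function on $\mathbb R$, so it meets $\mathbb Rv$ once. Thus $N|_\Sigma$ has at most one critical point. By Rolle's theorem it takes the value $\rho_1^s$ at most twice.

Call the crossings $P$ and $Q$. Since $\Sigma$ is decreasing, we can label them so that $l_1=P_1-Q_1>0$ and $l_2=Q_2-P_2>0$.

*Step 2: the gradient of the area.* The gradient $\nabla A(v)$ is the integral of the outer unit normal of the first disc over the arc of its boundary that lies in the second. This integral is the chord $PQ$ turned through a right angle. Hence $|\partial_1A|=l_2$ and $|\partial_2A|=l_1$.

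An even log-concave function of one variable is nonincreasing on $[0,\infty)$. Applying this along lines in the directions $(1,0)$, $(0,1)$ and $(1,-1)$ gives $\partial_1A\le\partial_2A\le0$. Therefore
$$\partial_1A=-l_2,\qquad\partial_2A=-l_1,\qquad l_2\ge l_1.\tag{9}$$

*Step 3: comparing the chord with the shift.* Let $(m_1,m_2)=(P+Q)/2$. The equations $N(P)=N(Q)$ and $N(P+v)=N(Q+v)$ read
$$g_{l_1}(m_1)=g_{l_2}(m_2)=:y_0,\qquad g_{l_1}(m_1+v_1)=g_{l_2}(m_2+v_2)=:y_1,$$
and $y_1>y_0$. Since $g_l^{-1}(y)=l\,g_1^{-1}(y/l^s)$, we obtain
$$v_i\,l_i^{s-1}=\int_{y_0}^{y_1}(g_1^{-1})'(y/l_i^s)\,dy,\qquad i=1,2.\tag{10}$$

If $s\ge2$, then $(g_1^{-1})'(y)$ is even and nonincreasing in $|y|$. As $l_2\ge l_1$, equation (10) gives $v_2l_2^{s-1}\ge v_1l_1^{s-1}$. Since $(s-1)(q-1)=1$, this says $l_2\ge l_1(v_1/v_2)^{q-1}$. By (9), the derivative along the curve is
$$\frac{dA}{dv_1}=-l_2+l_1(v_1/v_2)^{q-1}\le0.$$
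If $s\le2$, then $(g_1^{-1})'$ is nondecreasing in $|y|$. The comparison obtained from (10) reverses, and so does the sign of the derivative. ∎

**Proof of Theorem 2.1.** By the layer-cake formula,
$$M_\gamma(v)=\int_0^\infty\mathrm{vol}\big(\{\varphi_v>y\}\cap\{\gamma\varphi>y\}\big)\,dy.$$
Up to null sets, the two sets are $\ell_s$ balls centered at $v$ and at $0$. Fix all integration variables except the $i$th and $j$th. The resulting sections are $\ell_s$ discs, possibly empty, whose radii do not depend on $(v_i,v_j)$.

Now move $|v_i|^q$ and $|v_j|^q$ closer together, keeping their sum fixed. By Lemma A.1 and Fubini's theorem, this cannot decrease $M_\gamma$ when $s\ge2$, and cannot increase it when $s\le2$. A vector can be turned into any vector that it majorizes by finitely many such moves and a permutation [13, Ch. 2]. The theorem follows from (1). ∎

**Proof of Corollary 2.2.** In case 1, Theorem 2.1 and $\|v\|_q\le\|v\|_p$ give
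$$T_v\ge T_{\|v\|_qe_1}\ge T_{\|v\|_pe_1}.$$
The likelihood ratio for the shift $re_1$ is monotone in the first coordinate, so $T_{re_1}(y)=F_s(F_s^{-1}(y)-r)$ for $r\ge0$. By symmetry of $\phi_s$, condition (2) for $re_1$ becomes $F_s^{-1}(p_1)-r>F_s^{-1}(p_2)+r$. This proves (4).

In case 2, write $\mathbf 1=(1,\dots,1)$. Theorem 2.1 and the power mean inequality give
$$T_v\ge T_{d^{-1/q}\|v\|_q\mathbf 1}\ge T_{d^{-1/p}\|v\|_p\mathbf 1}.$$
Let $S=\log(\varphi/\varphi_{a\mathbf 1})$. Then $S$ under $\varphi$ and $-S$ under $\varphi_{a\mathbf 1}$ both have the continuous, strictly increasing distribution function $G_a$. The Neyman–Pearson set of mass $y$ is $\{S>G_a^{-1}(1-y)\}$, so
$$T_{a\mathbf 1}(y)=G_a\big(-G_a^{-1}(1-y)\big).$$
Thus $a^*=\inf\{a>0:a\mathbf 1\notin\mathcal C\}$, an identity valid for all $1<s<\infty$. This proves (5). ∎

**Proof of Proposition 3.1.** Coordinates in which the shift is zero do not affect $T_v$, so we work in $\mathbb R^2$. Let $p_1=1/2+\delta$ and $u\ne0$. In $L^1$ we have $\varphi_{\delta u}=\varphi-\delta\,\partial_u\varphi+o(\delta)$. The set $\{\partial_u\varphi>0\}$ has mass $1/2$, so
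$$T_{\delta u}(p_1)=\tfrac12+\delta\big(1-\tfrac12\|\partial_u\varphi\|_{L^1}\big)+o(\delta).$$
On the line $u_2z_1-u_1z_2=y$, the density is unimodal, and the minimum of $\|z\|_s$ is $|y|/\|u\|_q$ by Hölder's inequality. Integrating along these lines gives
$$\tfrac12\|\partial_u\varphi\|_{L^1}=\int c_s^2\,e^{-|y|^s/\|u\|_q^s}\,dy=c_s\|u\|_q.$$
For small $\delta$, the vector $\delta u$ is therefore certified if $c_s\|u\|_q<1$ and uncertified if $c_s\|u\|_q>1$. The certified $\ell_p$ length along $(1,1)$, divided by that along $(1,0)$, tends to $2^{1/p-1/q}$. Both claims follow. ∎

## B. Proof of Theorem 2.3

We use the Hellinger transform. The Gaussian limit in Step 2 is classical [9], and Step 3 turns it into an exact statement in finite dimension. Constants $c,C>0$ do not depend on $d$.

For $\xi\in\mathbb R$, put $\zeta=1/2+i\xi$ and $\omega=1/4+\xi^2$. Define
$$B(a,\xi)=\int\phi_s(x-a)^\zeta\phi_s(x)^{\bar\zeta}\,dx=\int W_a(y)\cos\big(\xi g_a(y)\big)\,dy,$$
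where $W_a(y)=\sqrt{\phi_s(y-a/2)\phi_s(y+a/2)}$. This function is even in $a$, with $|B|\le1$ and $B(0,\xi)=1$. The identities $\min(x,y)=\sqrt{xy}\,e^{-|\log(x/y)|/2}$ and $e^{-|y|/2}=\frac1{2\pi}\int e^{i\xi y}\omega^{-1}d\xi$ give
$$M_\gamma(v)=\frac{\sqrt\gamma}{2\pi}\int\frac{\gamma^{-i\xi}}{\omega}\prod_{j=1}^dB(v_j,\xi)\,d\xi.\tag{11}$$

Let $I=\int(\phi_s')^2/\phi_s$, which is finite. As a correlation of two functions in $H^1(\mathbb R)$, $B$ is $C^2$ in $a$, and
$$\partial_a^2B=-\int(\phi_s^\zeta)'(x-a)\,(\phi_s^{\bar\zeta})'(x)\,dx.$$
The Cauchy–Schwarz inequality and evenness give
$$\partial_a^2B(0,\xi)=-I\omega,\qquad|\partial_a^2B|\le I\omega,\qquad|\partial_aB|\le I\omega|a|.\tag{12}$$

**Step 1: decay.** We claim that there are $c,\eta>0$ such that
$$|B(a,\xi)|\le(1+ca^2\xi^2)^{-\eta}\qquad(0<a\le1).\tag{13}$$
The weight $W_a$ is even, nonincreasing in $|y|$, and at most $\phi_s$. Let $0<\varepsilon<1$. By (8), on $[\varepsilon,1/\varepsilon]$ the derivative $g_a'$ is monotone and at least $ca\varepsilon^{|s-2|}$.

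Van der Corput's first-derivative test [16] bounds $|\int We^{if}|$ over an interval by $C\sup|W|/\inf|f'|$ when $W$ and $f'$ are monotone. Hence
$$|B|\le C\varepsilon+C\varepsilon^{-|s-2|}/|a\xi|.$$
Put $4\eta=1/(1+|s-2|)$ and $\varepsilon=|a\xi|^{-4\eta}$. Then $|B|\le(1+a^2\xi^2)^{-\eta}$ whenever $|a\xi|\ge A_0$, for a large constant $A_0$.

Now let $|a\xi|\le A_0$. The function $g_a(y)/a$ extends continuously to $a=0$, vanishes at $y=0$, and is positive for $y>0$. So there is an interval $J\subset(0,1)$ on which $c\le g_a(y)/a\le1/A_0$ for all $a\in(0,1]$. It follows that
$$1-|B|\ge\int_JW_a\big(1-\cos(\xi g_a)\big)\ge ca^2\xi^2.$$
The two ranges together prove (13).

**Step 2: the Gaussian limit.** Suppose that, along a sequence, $\|v\|_\infty\to0$, $\|v\|_2\to\rho$ and $\gamma_d\to\gamma\in(0,\infty)$. By (12), $\prod_jB(v_j,\xi)\to e^{-I\rho^2\omega/2}$ for each $\xi$. Dominated convergence in (11) gives $M_{\gamma_d}(v)\to m_\gamma(\rho)$, where $m_\gamma(\rho)$ is the corresponding quantity for a standard Gaussian shifted by $\rho\sqrt I$. The function $m_\gamma$ decreases strictly from $\min(1,\gamma)$ to $0$.

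**Step 3: the minimizer is exactly diagonal.** Suppose $\gamma_d\to\gamma$ and $\rho_d\to\rho$ along a sequence of dimensions, with both limits in $(0,\infty)$. Let $u=\rho_dd^{-1/2}\mathbf 1$. We claim that, for large $d$, the vector $u$ minimizes $M_{\gamma_d}$ on the ball $\|v\|_p\le\|u\|_p$.

By symmetry and monotonicity there is a nonnegative minimizer $v$ with $\|v\|_p=\|u\|_p$. Since $p>2$, we have $\|v\|_\infty\le\rho_dd^{1/p-1/2}\to0$ and $\|v\|_2\le\rho_d$. As $M_{\gamma_d}(v)\le M_{\gamma_d}(u)$, Step 2 forces $\|v\|_2\to\rho$.

Put $y_j=v_j\sqrt d/\rho_d$. The average of $y_j^p-1-\frac p2(y_j^2-1)$ then tends to zero. This expression is nonnegative, and it is bounded away from zero for $y_j\le1/2$. So all but $o(d)$ of the $y_j$ exceed $1/2$.

Reorder the coordinates so that $v_1$ is the largest and $v_2$ the smallest. By (13), for large $d$,
$$\prod_{j\ge3}|B(v_j,\xi)|\le(1+c\xi^2/d)^{-\eta d/2}\le C\omega^{-2}.\tag{14}$$
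Let $U(a,b)=-M_{\gamma_d}(a,b,v_3,\dots,v_d)$. By (12) and (14) we may differentiate (11) twice, with dominating function $C/\omega$. Since $v_1\to0$, the Hessian of $U$ converges uniformly on $[0,v_1]^2$ to $\Lambda$ times the identity, where
$$\Lambda=\frac{I\sqrt\gamma}{2\pi}\int\gamma^{-i\xi}e^{-I\rho^2\omega/2}\,d\xi>0.$$
The function $U$ is symmetric and even in each variable. Thus, uniformly for $0<b<a\le v_1$,
$$\partial_aU=(\Lambda+o(1))a,\qquad\partial_bU=(\Lambda+o(1))b,\qquad\partial_aU-\partial_bU=(\Lambda+o(1))(a-b).$$
With $x=b/a$, the ratio $\partial_bU/\partial_aU$ therefore equals both $x(1+o(1))$ and $1-(1-x)(1+o(1))$.

For $x\le1/2$ we have $x^{p-1}\le2^{2-p}x$. For $x\ge1/2$, convexity gives $1-x^{p-1}\ge(2-2^{2-p})(1-x)$. Since $2^{2-p}<1$, for large $d$ we obtain
$$\partial_bU>x^{p-1}\partial_aU\qquad(0<b<a\le v_1).$$
So $U$ strictly increases as $(a,b)$ moves toward $a=b$ along the curve $a^p+b^p=v_1^p+v_2^p$. Minimality of $v$ forces $v_1=v_2$, which means $v=u$.

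**Step 4: conclusion.** Put $\beta_1=1-p_1$ and $\beta_2=p_2$. By (1) and (2), a vector $u$ is certified exactly when some $\gamma_1,\gamma_2>0$ satisfy
$$\sum_{j=1}^2\big(M_{\gamma_j}(u)-\gamma_j\beta_j\big)>1.\tag{15}$$
Since $M_\gamma\le\min(1,\gamma)$, the $j$th term is at most $1-\beta_j\le1-p_2$. So (15) forces each term to exceed $p_2$. This implies $p_2<\gamma_j<1/p_2$ and $M_1(u)>p_2^2$. Conversely, (15) holds with $\gamma_1=\gamma_2=1$ when $M_1(u)$ is close enough to 1. Step 2 now shows that $\sqrt d\,a^*$ lies in a fixed compact subset of $(0,\infty)$ for large $d$.

We always have $R_p\le d^{1/p}a^*$. Suppose the inequality is strict for infinitely many $d$. For each such $d$, choose $v\notin\mathcal C$ and $a\in[a^*/2,a^*)$ with $\|v\|_p\le d^{1/p}a$. The vector $u=a\mathbf 1$ satisfies (15) for some $\gamma_1,\gamma_2$. Pass to a subsequence on which $\sqrt d\,a$, $\gamma_1$ and $\gamma_2$ converge. Step 3 gives $M_{\gamma_j}(v)\ge M_{\gamma_j}(u)$ for large $d$, so $v$ also satisfies (15). This is a contradiction. ∎

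## C. Proof of Theorem 2.4

Let $\beta=1-p_1=e^{-\tau}/2$. By (1) and (2),
$$v\in\mathcal C\iff M_\gamma(v)>\tfrac12+\gamma\beta\ \text{ for some }\gamma>0.\tag{16}$$
By (3), the function $\log M_{e^y}(v)-\log(\frac12+\beta e^y)$ is concave in $(y,v)$. The set $\mathcal C$ is a projection of the set where this function is positive, so it is convex. Prékopa's theorem also shows that $h$ is convex, and $h(0)=0$.

**The inner inclusion.** Let $v\in K$ and $\gamma=e^{2t}$. Split the integral defining $h$ according to whether $\varphi_v\le\gamma\varphi$, and apply Hölder's inequality where this holds. Since $t\ge2$, we get
$$e^{-1}\le M_\gamma(v)^{1-1/t}+\gamma^{-1/t}\le M_\gamma(v)^{1/2}+e^{-2}.$$
Hence $M_\gamma(v)\ge(e^{-1}-e^{-2})^2>e^{-3}$. Apply (3) on the segment from $(0,0)$ to $(2t,v)$, and use $t\kappa=\tau$:
$$M_{e^{2\tau/7}}(\kappa v/7)\ge e^{-3\kappa/7}.$$
By (16), we need this to exceed $\frac12(1+e^{-5\tau/7})$. As $\tau\ge2\kappa$, it is enough that $e^{3\kappa/7}+e^{-\kappa}<2$ for $\kappa\in(0,1]$. The left side is convex, equals 2 at $\kappa=0$, and is below $1.91$ at $\kappa=1$. So $\kappa v/7\in\mathcal C$.

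**The outer inclusion.** Let $v$ and $\gamma$ satisfy (16). First suppose $\tau\ge1/2$, so that $\kappa\ge1/4$. Then
$$\gamma^{1/t}e^{-h(v)}\ge M_\gamma(v)>\tfrac12(1+\gamma e^{-\tau})\ge\tfrac12(\gamma e^{-\tau})^{1/t}.$$
Thus $h(v)\le\log2+\kappa\le4\kappa$, and convexity gives $v/(4\kappa)\in K$.

Now suppose $\tau<1/2$, so that $4\kappa=2\tau$. From (16) and $M_\gamma\le\min(1,\gamma)$ we get $1/(2p_1)<\gamma<1/(2\beta)$. Also $M_\gamma\le\max(1,\gamma)M_1$. There are two cases:

- If $\gamma\ge1$, then $M_1(v)>\frac1{2\gamma}+\beta>2\beta$.
- If $\gamma<1$, then $M_1(v)>\frac12+\frac\beta{2p_1}=\frac1{2p_1}\ge2\beta$.

In both cases the total variation distance $1-M_1(v)$ is at most $1-e^{-\tau}$.

Let $n=\lceil1/(2\tau)\rceil\ge2$ and $y=n(1-e^{-\tau})$. If $n=2$, then $y\le2(1-e^{-1/2})<0.79$. If $n\ge3$, then $y\le n\tau\le3/4$. In either case $1-y\ge e^{-2y}$. The triangle inequality for total variation gives
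$$e^{-h(nv)}\ge M_1(nv)\ge1-y\ge e^{-2n\tau}.$$
Since $2n\tau\ge1$, convexity gives $h(v/(2\tau))\le1$. ∎

## D. Rényi divergence of the generalized Gaussian distribution

Write $h(v)=\sum_ih_1(v_i)$. The function $h_1$ is even and convex, and it vanishes only at zero. Define $x_k>0$ by $h_1(x_k)=1/k$.

**Lemma D.1.** *For every $k\ge1$, we have $b(k)/21\le x_k\le350\,b(k)$.*

*Proof.* For $s=\infty$ we have $h_1(a)=-\log(1-a/2)$ on $[0,2)$, so $x_k=2(1-e^{-1/k})\in[1/k,2/k]$. For finite $s$, put
$$w=\sqrt{st/k},\qquad a_0=(1+w)^{2/s}-1,\qquad L_a(x)=|x+a|^s-|x|^s.$$
Then $b(k)=1/k+a_0$ and $e^{-h_1(a)}=\mathbb E\,e^{-L_a(X)/t}$, where $X$ has density $\phi_s$.

*Lower bound on $x_k$.* In one dimension, $e^{-h_1(a)}\ge M_1(a)=\Pr(|X|>a/2)\ge1-0.57a$. Hence $h_1(1/k)\le1/k$.

Jensen's inequality gives $h_1(a)\le D(a)/t$, where $D(a)=\mathbb E\,L_a(X)$ is even and convex with $D(0)=0$. For $s>1$ we have $D''(a)=s(s-1)\mathbb E|X+a|^{s-2}$. We show that $D(a_0/4)\le5t/k$.

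Suppose $s\ge2$. For $a\ge0$, use
$$|X+a|\le(1+2a)\max(|X|,\tfrac12),\qquad\mathbb E|X|^{s-2}=\frac{2c_s\Gamma(1-1/s)}s\le\frac3s,\qquad2^{2-s}\le\frac2s.$$
These give $D''(a)\le5s(1+2a)^{s-2}$. The function $u(a)=(1+2a)^{s/2}-1$ satisfies $(u^2)''\ge2s^2(1+2a)^{s-2}$. Integrating twice gives $D\le5u^2/(2s)$. Since $u(a_0/2)=w$, we get $D(a_0/2)\le5t/(2k)$.

Suppose $1\le s\le2$. The inequality
$$\tfrac12\big(|x+a|^s+|x-a|^s\big)\le(x^2+a^2)^{s/2}\le|x|^s+a^s$$
gives $D(a)\le a^s$. For $s>1$, splitting at $|X+a|=1$ gives $D''\le s(s-1)+2sc_s\le5$. So $D(a)\le\frac52\min(a^2,a^s)$, and this extends to $s=1$ by continuity. Since $a_0\le4\max(w,w^{2/s})$, we get $D(a_0/4)\le\frac52w^2\le5t/k$.

In both cases, convexity gives $h_1(a_0/20)\le1/k$. Therefore $x_k\ge\max(1/k,a_0/20)\ge b(k)/21$.

*Upper bound on $x_k$.* The reflection $x\mapsto-x-a$ changes the sign of $L_a$ and multiplies the density by $e^{-L_a}$. Hence
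$$h_1(a)\ge1-e^{-h_1(a)}=\mathbb E\Big[\big(1-e^{-L_a/t}\big)\big(1-e^{-(1-1/t)L_a}\big);\ L_a>0\Big].$$
On $[0,1]$, the function $L_a$ is nondecreasing and $\phi_s\ge1/(2e)$. Also $1-e^{-y}\ge\frac12\min(1,y)$ for $y\ge0$. So whenever $0<\eta\le1$ and $0\le y\le L_a(1-\eta)$,
$$h_1(a)\ge\frac\eta{16e}\min(1,y/t)\min(1,y).\tag{17}$$
Take $a=b(k)$.

If $k\ge s$, let $\eta=1/(2s)$. Then $(1-\eta)^s\ge1/2$, so
$$L_a(1-\eta)\ge\tfrac12\big((1+a_0)^s-1\big)\ge\tfrac12\max(w,w^2)=:y.$$
Here $y\le t$ and $\min(y,y^2)\ge w^2/4$. Thus (17) gives $h_1(a)\ge1/(128ek)$.

If $k<s$, let $\eta=1/k$. Then $L_a(1-\eta)\ge(1+a_0)^s-1\ge w^2\ge t$, and (17) gives $h_1(a)\ge1/(16ek)$.

Since $128e<350$, convexity gives $x_k\le350\,b(k)$. ∎

**Proof of Theorem 2.5.** Let $r=\min_{1\le k\le d}k^{1/p}x_k$. The vector with $k$ entries equal to $x_k$ and the rest zero has $h=1$, and its larger multiples lie outside $K$. Theorem 2.4 gives $R_p\le4\kappa r$.

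Conversely, let $\|v\|_p\le r$, so that every $|v_i|\le x_1$. The coordinates with $|v_i|\le x_d$ contribute at most 1 to $h(v)$. For $p=\infty$ there are no others. For finite $p$, each remaining coordinate satisfies $x_{k+1}<|v_i|\le x_k$ for some $k<d$, and so
$$h_1(v_i)\le\frac2{k+1}\le\frac{2x_{k+1}^p}{r^p}\le\frac{2|v_i|^p}{r^p}.$$
Therefore $h(v)\le3$ and $v/3\in K$. Theorem 2.4 gives $R_p\ge\kappa r/21$, and Lemma D.1 completes the proof. ∎

**Derivation of (7).** Fix $p_1$, and hence $t$. The case $s=\infty$ is immediate. For finite $s$ we have $w/s=\sqrt{t/(sk)}\le\sqrt t$, so $a_0\le e^{2w/s}-1=O((sk)^{-1/2})$. For $k\ge s$ we have $w\le\sqrt t$, so $a_0\ge\frac2s\log(1+w)=\Omega((sk)^{-1/2})$. Hence $b(k)\asymp(k\min(k,s))^{-1/2}$. Up to constants, the minimum in (6) is attained at $k\asymp\min(s,d)$ when $p\le2$, and at $k=d$ when $p\ge2$. ∎
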